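\documentclass[sigconf,nonacm]{acmart}

\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\favg}{f_{\mathrm{avg}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Adaptive Greedy Maximization under Correlated Priors\\via the Expected Primal Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under a cardinality constraint, the adaptive greedy policy has ratio $1-1/e$ for monotone objectives when no observation can raise a marginal gain. Correlated priors break this condition. Smith and Thai defined the adaptive primal curvature as the expected factor by which one observation changes a marginal gain. Their ratio, however, depends on the worst case of a product of such factors, and can be arbitrarily small even for weak correlation.

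We show that these factors do not compound when the objective is adaptive monotone and the expected curvature is at most $1$. This covers every monotone submodular objective under every prior on a finite state space. If the expected relative increases caused by any one observation sum to at most $\eta$, the greedy policy has ratio $1-e^{-1/(1+\eta)}$, whatever the budget and the number of items. For any convex measure of the fluctuation, the ratio is $1-e^{-1/\Lambda}$, where $\Lambda$ is the value of a problem about a single martingale. We also solve that problem for the quadratic measure. These ratios are optimal among algorithms that make subexponentially many queries and can inspect the prior on only a small fraction of the items at a time. As an application, we determine the worst-case ratio of the greedy policy for monotone functions of the observed states with submodularity ratio $\gamma$, under full-support priors with Dobrushin coefficient at most $\rho\in(0,1)$. It is exactly $1-e^{-\gamma(1-\rho)}$.
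\end{abstract}

\maketitle

\section{Introduction}
Greedy policies are the usual way to choose $k$ items one at a time when each choice reveals something about the rest. Their standard justification is a theorem of Golovin \& Krause \cite{gk}, which extends the classical ratio of $1-1/e$ \cite{nwf} to \textit{adaptive submodular} objectives. These are the objectives for which no observation can raise the expected marginal gain of any item. Monotone submodular functions of independent items meet this condition.

Correlated items generally do not. Consider testing people for a rare infection. One positive test makes the rest of that household much more likely to be positive. The rarer the infection, the larger the factor by which their marginal gains rise. The objective is just the number of cases found, and different households may be independent, yet the theorem does not apply. The same difficulty arises with sensors that fail together, and with users of a social network who behave like their friends.

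Smith \& Thai \cite{st} proposed to measure such failures of submodularity by the \textit{primal curvature}, the factor by which one step changes a marginal gain. They argued that the largest possible change is unlikely to recur at every step. In keeping with this, they defined the adaptive primal curvature as an expectation over the state observed. Their ratio does not benefit from the expectation, however. It depends on the largest total change along any sequence of observations, no matter how improbable.

Can the typical behavior of the curvature bound the performance of the greedy policy? Its expectation alone cannot. The expected curvature is at most $1$ for every monotone submodular objective under every prior, and that class is hard to approximate \cite{gk}.

We show that one further quantity suffices, which we call the \textit{volatility}. It is the amount by which a single observation makes the curvature fluctuate, summed over the items. The reason is that a marginal gain with expected curvature at most $1$ is a supermartingale. However large it may become, the item contributes in expectation no more than its initial gain. A policy can therefore profit from observations only by ruling items out and saving the budget it would have spent on them. The volatility limits how quickly this can be done.

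Sec.~\ref{sec:prelim} describes the model and earlier ratios. We then construct the new ratio (Sec.~\ref{sec:construction}), evaluate it (Sec.~\ref{sec:closed}), apply it to weakly dependent priors (Sec.~\ref{sec:priors}), and prove a matching lower bound (Sec.~\ref{sec:optimal}). Sec.~\ref{sec:conclusion} lists what remains open.

\textbf{Contributions.} The guarantees below are for a cardinality constraint and finitely many states.
\begin{itemize}
\item A ratio for adaptive monotone objectives with expected curvature at most $1$ that depends only on the volatility (Theorem~\ref{thm:main}), with closed forms for absolute and quadratic volatility (Corollary~\ref{cor:explicit}).
\item The exact worst-case ratio of the greedy policy under priors of bounded total influence and under Dobrushin's condition, for monotone functions of the observed states with submodularity ratio $\gamma$ (Theorems~\ref{thm:priors} and~\ref{thm:tight}).
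\item A proof that beating the ratio of Theorem~\ref{thm:main} takes exponentially many queries, if each query about the prior involves only a small fraction of the items (Theorem~\ref{thm:hard}).
\end{itemize}

\subsection{Background \& Related Work}\label{sec:prelim}
We first recall the model of \cite{gk} and the conditions under which it gives $1-1/e$.

\subsubsection{Constraints on the Adaptive \texorpdfstring{$1-1/e$}{1 - 1/e} Ratio}~\\
\textit{Policies.}
Let $X$ be a set of $n$ items and $O$ a finite set of states. A realization $\Phi\in O^X$ is drawn from a prior $\mu$, and selecting an item $j$ reveals $\Phi_j$. The pairs $(j,\Phi_j)$ seen so far form a \textit{partial realization} $\psi$, whose set of items is $\dom\psi$. Conditioning on $\psi$ means conditioning on $\Phi$ agreeing with it. Unless stated otherwise, $\psi$ has positive probability. For an objective $f:2^X\times O^X\to\mathbb{R}_{\ge0}$, the marginal gain of $i\notin\dom\psi$ is
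\[
\Delta(i\mid\psi)=\E\left[f(\dom\psi\cup\{i\},\Phi)-f(\dom\psi,\Phi)\mid\psi\right].
\]
A \textit{policy} $\pi$ chooses each item as a function of earlier observations, and $\favg(\pi)$ is the expected value of the set it selects. The greedy policy selects an item of largest marginal gain, breaking ties by a fixed rule. We write $\pi_l$ for its first $l$ steps.

\textit{Monotonicity and Submodularity.}
The objective is \textit{adaptive monotone} if $\Delta(i\mid\psi)\ge0$ always. It is \textit{adaptive submodular} if $\Delta(i\mid\psi')\le\Delta(i\mid\psi)$ whenever $\psi\subseteq\psi'$. Together these give the ratio $1-1/e$ under a cardinality constraint \cite{gk} and $1/2$ on a general matroid \cite{gkmatroid}.

\subsubsection{Alternate Problems \& Algorithms}
For independent items, Asadpour \& Nazerzadeh \cite{an} obtain $1-1/e-\epsilon$ on any matroid. For arbitrary priors, Golovin \& Krause show that even objectives that are modular in every realization are hard to approximate within $n^{1-\epsilon}$, unless the polynomial hierarchy collapses \cite{gk}. Jiang et al.\ \cite{jiang} rule out a constant ratio for active search, where the objective counts the positive items found. Between these extremes, Tang \cite{tang} gives a guarantee in terms of a worst-case degree of independence. Correlated priors have also been studied in mechanism design \cite{co} and function certification \cite{gms}.

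In the deterministic setting, write $g_x(S)=g(S\cup\{x\})-g(S)$. A monotone set function $g$ has \textit{submodularity ratio} at least $\gamma\in(0,1]$ if
\[
\sum_{x\in T\setminus S}g_x(S)\ge\gamma\,(g(T)-g(S))\qquad\text{for all }S\subseteq T.
\]
The greedy algorithm then achieves $1-e^{-\gamma}$ \cite{dk}, which is optimal for value queries \cite{hfwk}. For recent deterministic results on matroids, see \cite{fu,pa}.

\subsubsection{Curvature-Based Ratios}
Wang et al.\ \cite{wang} bound the greedy algorithm using the largest one-step change of a marginal gain. Smith \& Thai localized this quantity and extended it to policies. Throughout, $0/0=1$ and $x/0=\infty$ for $x>0$.

\begin{defn}[Adaptive Primal Curvature \cite{st}]
For distinct $i,j\notin\dom\psi$, consider the random variable
\[
\nabla'(i,j\mid\psi)=\frac{\Delta(i\mid\psi\cup\{(j,\Phi_j)\})}{\Delta(i\mid\psi)},
\]
with $\Phi_j$ drawn conditionally on $\psi$. The adaptive primal curvature is its expectation, $\nabla_f(i,j\mid\psi)$.
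\end{defn}

Along a sequence of observations, the factors $\nabla'$ multiply to the \textit{total primal curvature} $\Delta(i\mid\psi')/\Delta(i\mid\psi)$. For a set function this is $g_x(T)/g_x(S)$ with $S\subseteq T$. If it is at most $1/\gamma$, then telescoping shows that $g$ has submodularity ratio at least $\gamma$.

\begin{theorem}[Smith \& Thai \cite{st}]\label{thm:st}
Let $f$ be adaptive monotone. Suppose that $\Delta(i\mid\psi')\le\hat\Gamma\,\Delta(i\mid\psi)$ for all $\psi$ reached by the greedy policy, all $\psi'\supseteq\psi$, and all $i\notin\dom\psi'$. Then $\pi_k$ has ratio at least $1-(1-1/(k\hat\Gamma))^k$.
\end{theorem}

Fujii \& Sakaue \cite{fs} replace $1/\hat\Gamma$ by the \textit{adaptive submodularity ratio}. This is the minimum, over $\psi$ and over policies $\pi$ of length at most $k$, of $\sum_i\Pr[\pi\text{ selects }i\mid\psi]\,\Delta(i\mid\psi)$ divided by the expected gain of $\pi$ given $\psi$. Both parameters degenerate on a standard model of the households above.

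\begin{example}[Clusters]\label{ex:cluster}
The items form independent clusters of size $m\ge2$. Each cluster draws a rate from $\mathrm{Beta}(\theta p,\theta(1-p))$, and its items are \textit{active} independently at that rate. Given that $r$ of $t$ observed items in a cluster are active, any other item in it is active with probability
\begin{equation}\label{eq:polya}
(\theta p+r)/(\theta+t).
\end{equation}
Mark one item in each cluster, let $f$ count the selected items that are active and unmarked, and let $k\ge m$. Then $\hat\Gamma\ge1/(p(\theta+1))$. The policy that selects a marked item and, if it is active, the rest of its cluster shows that the adaptive submodularity ratio is at most $p(\theta+1)$.
\end{example}

Both guarantees thus tend to $0$ with $p$, however large $\theta$ is. In contrast, Theorem~\ref{thm:priors} gives $1-e^{-(\theta+1)/(\theta+m)}$ for every $p$.

\section{A Ratio for Correlated Priors}
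In this section we define the volatility, derive a ratio from it, and show that the ratio is sharp. We consider the following problem.

\begin{problem}[Adaptive $k$-Uniform Maximization]
Given a prior $\mu$, an adaptive monotone objective $f$ and a budget $k\le n$, find a policy that selects at most $k$ items and maximizes $\favg$.
\end{problem}

We fix a deterministic optimal policy $\pi^*$. We write $\nabla_f\le1$ if $\nabla_f(i,j\mid\psi)\le1$ for all $i$, $j$ and $\psi$.

\subsection{Construction of the Ratio}\label{sec:construction}
Adaptive submodularity asks that $\nabla'\le1$ for every outcome. Asking this only in expectation places no restriction on the prior.

\begin{lemma}\label{lem:pointwise}
If $f(\cdot,\phi)$ is monotone and submodular for every realization $\phi$, then $\nabla_f\le1$ under every prior.
\end{lemma}
\begin{proof}
Let $S=\dom\psi$, and write $f_i(S,\Phi)$ for the marginal gain of $i$ in $f(\cdot,\Phi)$. The expected numerator of $\nabla'(i,j\mid\psi)$ is
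\[
\E[f_i(S\cup\{j\},\Phi)\mid\psi]\le\E[f_i(S,\Phi)\mid\psi]=\Delta(i\mid\psi).
\]
If $\Delta(i\mid\psi)=0$, the numerator is therefore always $0$, and $\nabla'=1$.
\end{proof}

We measure fluctuation with a \textit{cost function}, meaning a continuous convex $c:[0,\infty)\to[0,\infty)$ with $c(1)=0$. Our main examples are the absolute and quadratic costs
\[
c_1(z)=|z-1|/2,\qquad c_2(z)=(z-1)^2.
\]
Ordinary diminishing returns should cost nothing, so we first raise $\nabla'$ to a variable of mean $1$ in the cheapest way.

\begin{defn}[Volatility]\label{def:vol}
Suppose that $\nabla_f\le1$. Let $Z(i,j\mid\psi)$ minimize $\E[c(Z)\mid\psi]$ among functions $Z$ of $\Phi_j$ with $Z\ge\nabla'(i,j\mid\psi)$ and $\E[Z\mid\psi]=1$. The $c$-volatility of the instance is
\[
\max_{\psi,\ j\notin\dom\psi}\ \sum_{i\notin\dom\psi\cup\{j\}}\E\left[c(Z(i,j\mid\psi))\mid\psi\right].
\]
\end{defn}

The minimizer exists by compactness. Volatility concerns one observation at a time, and bounding it does not bound $\hat\Gamma$. The place of $\hat\Gamma$ in the ratio is taken by the value of a problem about a single item.

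\begin{defn}[Effective Curvature]
A \emph{gamble} is a non-negative martingale $M_0=1,M_1,\dots,M_T$ on a finite probability space, with trivial information at time $0$, together with an event $A$ of positive probability that is determined at time $T$. Its cost is $\cost(M)=\E\sum_{t=1}^Tc(M_t/M_{t-1})$. For $\eta>0$, the effective curvature is
\[
\Lambda_c(\eta)=\sup_{(M,A)}\frac{\E[M_T\mathbf{1}_A]}{\max\{\Pr[A],\ \cost(M)/\eta\}}.
\]
\end{defn}

One may think of $M$ as the marginal gain of an item and of $A$ as the event that it is selected. Each step of a policy supplies one selection and $\eta$ units of cost, so the denominator is the number of steps that the item uses up. The constant martingale shows that $\Lambda_c(\eta)\ge1$.

The next lemma bounds the advantage of choosing among many martingales. Russo \& Zou \cite{rz} bound a related selection bias by mutual information.

\begin{lemma}\label{lem:select}
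Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_k$ be a filtration of a finite probability space, with $\mathcal F_0$ trivial. For $i\in X$, let $M^i$ be a non-negative martingale with $M^i_0=1$, and suppose that
\[
\sum_{i\in X}\E\,c(M^i_t/M^i_{t-1})\le\eta\qquad(1\le t\le k).
\]
Let $j_1,j_2,\dots$ be at most $k$ distinct items, where $\mathcal F_{t-1}$ determines whether $j_t$ exists and which item it is. Then
\[
\E\sum_tM^{j_t}_{t-1}\le k\Lambda_c(\eta).
\]
\end{lemma}
\begin{proof}
Let $A_i$ be the event that $i$ is selected. We may assume that some $A_i$ has positive probability. Since $\{j_t=i\}\in\mathcal F_{t-1}$, the martingale property gives
\[
\E\sum_tM^{j_t}_{t-1}=\sum_i\sum_t\E[M^i_k\mathbf{1}_{j_t=i}]=\sum_i\E[M^i_k\mathbf{1}_{A_i}].
\]
Form a gamble whose first step reveals an independent uniform item $i$ and leaves the value at $1$. It then follows $M^i$, and its event is $A_i$. This gamble has $\Pr[A]\le k/n$ and cost at most $k\eta/n$. Hence $\frac1n\sum_i\E[M^i_k\mathbf{1}_{A_i}]\le\frac kn\Lambda_c(\eta)$.
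\end{proof}

We connect this to the greedy policy by the concatenation argument of \cite{gk}. Given $\psi$, the \textit{continuation} of $\psi$ simulates $\pi^*$ from its beginning. It reads from $\psi$ the states that are already known and selects only the new items $j_1,j_2,\dots$, of which there are at most $k$. Let $\psi_t$ be the partial realization after $t$ of them, so that $\psi_0=\psi$. Conditioned on $\psi$, the continuation raises $f$ in expectation by
\begin{equation}\label{eq:gain}
\gain(\psi)=\E\Big[\sum_t\Delta(j_t\mid\psi_{t-1})\ \Big|\ \psi\Big].
\end{equation}

\begin{lemma}\label{lem:greedy}
Let $f$ be adaptive monotone and $L\ge1$. Suppose that $\gain(\psi)\le kL\max_i\Delta(i\mid\psi)$ whenever $\dom\psi\ne X$. Then, for all $l\le n$,
\[
\big(1-e^{-l/(kL)}\big)\favg(\pi^*)\le\favg(\pi_l).
\]
\end{lemma}
\begin{proof}
Let $l<n$. Running $\pi_l$ and then the continuation selects the union of the sets chosen by $\pi_l$ and $\pi^*$. The same union results from running $\pi^*$ first and then simulating $\pi_l$. By adaptive monotonicity, its expected value is therefore at least $\favg(\pi^*)$. Averaging over the $\psi$ reached by $\pi_l$ gives
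\begin{align*}
\favg(\pi^*)-\favg(\pi_l)&\le\E\,\gain(\psi)\\
&\le kL\,\big(\favg(\pi_{l+1})-\favg(\pi_l)\big).
\end{align*}
So the gap to $\favg(\pi^*)$ after a step is at most $1-1/(kL)$ times the gap before it. The initial gap is at most $\favg(\pi^*)$, since $f\ge0$.
\end{proof}

These lemmas give the ratio.

\begin{theorem}\label{thm:main}
Let $f$ be adaptive monotone, with $\nabla_f\le1$ and $c$-volatility at most $\eta$. Let $\Lambda=\Lambda_c(\eta)$. Then, for all $l\le n$,
\[
\big(1-e^{-l/(k\Lambda)}\big)\favg(\pi^*)\le\favg(\pi_l).
\]
In particular, $\pi_k$ has ratio at least $1-e^{-1/\Lambda}$.
\end{theorem}
\begin{proof}
We may assume that $\Lambda<\infty$. Condition on $\psi$, and let $\mathcal F_t$ be generated by the first $t$ observations of the continuation. Put $Z^i_t=Z(i,j_t\mid\psi_{t-1})$ if $j_t$ exists and $i\notin\dom\psi_{t-1}\cup\{j_t\}$. Otherwise put $Z^i_t=1$.

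Each $Z^i_t$ has mean $1$ given $\mathcal F_{t-1}$, so $M^i_t=Z^i_1\cdots Z^i_t$ is a martingale. By Definition~\ref{def:vol}, these martingales satisfy the hypothesis of Lemma~\ref{lem:select}. Since $Z\ge\nabla'$, induction on $t$ gives
\[
\Delta(i\mid\psi_t)\le\Delta(i\mid\psi)\,M^i_t\qquad(i\notin\dom\psi_t).
\]
Substituting this in \eqref{eq:gain} and applying Lemma~\ref{lem:select} yields $\gain(\psi)\le k\Lambda\max_i\Delta(i\mid\psi)$. Lemma~\ref{lem:greedy} completes the proof.
\end{proof}

\subsection{Closed Forms \& the \texorpdfstring{$1-1/e$}{1 - 1/e} Ratio}\label{sec:closed}
A gamble may run for arbitrarily long and reach arbitrarily large values, so it remains to see that $\Lambda_c$ can be finite. We compute it for $c_1$ and $c_2$ by Burkholder's method \cite{burkholder}. That is, we find a function of $M_t$ whose expected increase is paid for by the cost. Write $x_+=\max\{x,0\}$.

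\begin{lemma}\label{lem:abs}
$\Lambda_{c_1}(\eta)=1+\eta$.
\end{lemma}
\begin{proof}
If $Z\ge0$ has mean $1$, then $\E\,c_1(Z)=\E(Z-1)_+=\E(1-Z)_+$. We claim that, for all $x\ge0$,
\[
\E(xZ-1)_+\le(x-1)_++\E\,c_1(Z).
\]
For $x\le1$ this holds because $(xZ-1)_+\le(Z-1)_+$. For $x>1$,
\[
\E(xZ-1)_+=x-1+\E(1-xZ)_+\le x-1+\E(1-Z)_+.
\]
Applying the claim at each step of a gamble gives $\E(M_T-1)_+\le\cost(M)$. Hence $\E[M_T\mathbf{1}_A]\le\Pr[A]+\cost(M)$, which proves the upper bound.

For the lower bound, let $M_1$ take the values $1$, $1/\delta$ and $0$ with probabilities proportional to $1$, $\delta\eta$ and $(1-\delta)\eta$. With $A=\{M_1>0\}$, the quotient is $(1+\eta)/(1+\delta\eta)$. Let $\delta\to0$.
\end{proof}

The quadratic cost suits observations that move many gains slightly. If $n$ gains each change by a factor $1\pm n^{-1/2}$, the absolute cost is of order $\sqrt n$, while the quadratic cost is $1$.

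\begin{lemma}\label{lem:quad}
For $\sigma>0$,
\[
\Lambda_{c_2}(\sigma^2)=\begin{cases}e^{\sigma}&\text{if }\sigma\le1,\\ e(1+\sigma^2)/2&\text{if }\sigma\ge1.\end{cases}
\]
\end{lemma}
\begin{proof}
\textit{Upper bound.} Put $u=\min\{\sigma,1\}$, $\lambda=e^u/(2u)$ and $b=e^u(1-u/2)$. Define
\[
V(x)=\begin{cases}0&0\le x\le1,\\ \lambda(\ln x)^2&1\le x\le e^u,\\ x-b&x\ge e^u.\end{cases}
\]
This function is continuously differentiable. On the middle interval $V''(x)=2\lambda(1-\ln x)/x^2$, so $0\le V''(x)\le2\lambda/x^2$ away from the two breakpoints. In particular $V$ is convex, and $V(x)\ge(x-b)_+$. We claim that, for $x>0$ and $y\ge0$,
\begin{equation}\label{eq:bellman}
V(y)\le V(x)+V'(x)(y-x)+\lambda(y/x-1)^2.
\end{equation}
For $y\ge x$ this follows from $V''\le2\lambda/x^2$ on $[x,y]$. For $y<x$ there are three cases.
\begin{itemize}
\item If $x\le1$, then $V(y)=V(x)=V'(x)=0$.
\item If $1<x\le e^u$, the right side is $\lambda(\ln x+y/x-1)^2$. This settles $y\le1$. For $y>1$, use $0<\ln y\le\ln x+y/x-1$.
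\item If $x>e^u$, the tangent at $x$ is also the tangent at $e^u$, and it equals $V(y)$ for $y\ge e^u$. For $y<e^u$, apply the previous case at $e^u$ and use $(1-y/e^u)^2\le(1-y/x)^2$.
\end{itemize}
Apply \eqref{eq:bellman} with $x=M_{t-1}$ and $y=M_t$. The linear term has mean zero, and a martingale that reaches $0$ stays there. Hence $\E V(M_T)\le\lambda\cost(M)$, and
\begin{equation}\label{eq:quadbound}
\E[M_T\mathbf{1}_A]\le b\Pr[A]+\E V(M_T)\le b\Pr[A]+\lambda\cost(M).
\end{equation}
So $\Lambda_{c_2}(\sigma^2)\le b+\lambda\sigma^2$, which is the stated value.

\textit{Lower bound.} Let $h=u/T$. At step $t=1,\dots,T$, with probability $t/(t+1)$ the gamble is multiplied by $1+h$ and survives. Otherwise it is multiplied by $1-th\ge0$ and stays constant from then on. The factor at step $t$ has mean $1$ and variance $th^2$, and the step is reached with probability $1/t$. Let $A$ be the event of surviving every step. Then $\Pr[A]=1/(T+1)$ and $\cost(M)=Th^2$. As $T\to\infty$,
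\[
(T+1)\big(\E[M_T\mathbf{1}_A],\ \Pr[A],\ \cost(M)\big)\to(e^u,\ 1,\ u^2).
\]
This proves the case $\sigma\le1$.

For $\sigma>1$, put $r=2/(1+\sigma^2)$ and $q=r^{1/T}$. Give the survivors $T$ more steps, each multiplying by $1/q$ with probability $q$ and by $0$ otherwise. For a survivor, these cost $\sum_{t=1}^Tq^{t-1}(1-q)/q=(1-r)/q$ in expectation. With $A$ the event of surviving all $2T$ steps, the limiting triple becomes $(e,r,2-r)$. Since $2-r=\sigma^2r$, the quotient tends to $e/r$.
\end{proof}

\begin{corollary}\label{cor:explicit}
Let $f$ be adaptive monotone with $\nabla_f\le1$.
\begin{enumerate}
\item If $\sum_i\E(\nabla'(i,j\mid\psi)-1)_+\le\eta$ for all $\psi$ and $j$, then $\pi_k$ has ratio at least $1-e^{-1/(1+\eta)}$.
\item If $\sum_i\Var\nabla'(i,j\mid\psi)\le\sigma^2$ for all $\psi$ and $j$, then $\pi_k$ has ratio at least $1-\exp(-e^{-\sigma})$ for $\sigma\le1$, and at least $1-\exp(-2/(e(1+\sigma^2)))$ for $\sigma\ge1$.
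\end{enumerate}
\end{corollary}
\begin{proof}
For (1), choose $a\in[0,1]$ so that $Z=\max\{\nabla',a\}$ has mean $1$. Then $\E\,c_1(Z)=\E(\nabla'-1)_+$. For (2), take $Z=\nabla'+1-\E\nabla'$, for which $\E\,c_2(Z)=\Var\nabla'$. Now apply Theorem~\ref{thm:main} with Lemmas~\ref{lem:abs} and~\ref{lem:quad}.
\end{proof}

An adaptive submodular objective satisfies (1) for every $\eta>0$, so we recover the $1-1/e$ ratio of Golovin \& Krause. The next result shows that $2$ is the largest exponent for which a ratio of this kind exists.

\begin{corollary}\label{cor:exponent}
Let $c(z)=|z-1|^q$ and $\eta>0$. Then $\Lambda_c(\eta)\le e/2+e\eta$ for $1\le q\le2$, and $\Lambda_c(\eta)=\infty$ for $q>2$.
\end{corollary}
\begin{proof}
Let $q\le2$ and take $u=1$ in the definition of $V$, so that $b=\lambda=e/2$. Consider the remainder $V(xz)-V(x)-V'(x)x(z-1)$. For $z\le2$ it is at most $e\,c(z)$ by \eqref{eq:bellman}. For $z\ge2$ it is at most $(1-V'(x))x(z-1)\le e(z-1)\le e\,c(z)$, because $V'\le1$ with equality on $[e,\infty)$. So \eqref{eq:quadbound} holds with $e$ in place of $\lambda$.

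Let $q>2$. Multiply by $1\pm h$ with equal probabilities for $T=\lceil h^{-(2+q)/2}\rceil$ steps. As $h\to0$, the cost $Th^q$ tends to $0$, and so does $\E\sqrt{M_T}\le(1-h^2/8)^T$. For $A=\{M_T>1\}$, both $\Pr[A]$ and $1-\E[M_T\mathbf{1}_A]$ are at most $\E\sqrt{M_T}$. Hence the quotient is unbounded.
\end{proof}

\subsection{The Ratio for Weakly Dependent Priors}\label{sec:priors}
We next give conditions on the prior alone, and allow the objective to be non-submodular. In this subsection the objective is a function of the observed states:
\begin{equation}\label{eq:observed}
f(S,\Phi)=g(\{(i,\Phi_i):i\in S\}),
\end{equation}
where $g$ is a non-negative monotone set function on $X\times O$. Let $\mu_j(\cdot\mid\psi)$ be the conditional law of $\Phi_j$, and let $\dtv$ denote total variation distance.

\begin{defn}[Total Influence]
For distinct $i,j\notin\dom\psi$, let
\[
\Inf_\psi(i\to j)=\max_a\ \dtv\big(\mu_j(\cdot\mid\psi\cup\{(i,a)\}),\ \mu_j(\cdot\mid\psi)\big),
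\]
where $a$ ranges over the states possible for $i$ given $\psi$. The total influence of $\mu$ is $I(\mu)=\max_{\psi,j}\sum_i\Inf_\psi(i\to j)$.
\end{defn}

Sums of this kind are used to establish spectral independence in the study of Markov chains \cite{alo}. They are controlled by a classical local condition.

\begin{defn}[Dobrushin Coefficient]
Let $\mu$ have full support. Let $D_{ji}$ be the largest distance $\dtv$ between the laws of $\Phi_j$ given two assignments to $X\setminus\{j\}$ that differ only at $i$, and let $D_{jj}=0$. The Dobrushin coefficient is $\rho(\mu)=\max_j\sum_iD_{ji}$.
\end{defn}

The following is a form of Dobrushin's comparison theorem \cite{dobrushin}. We include the usual coupling proof.

\begin{lemma}\label{lem:dob}
If $\rho(\mu)\le\rho<1$, then $I(\mu)\le\rho/(1-\rho)$.
\end{lemma}
\begin{proof}
Fix $\psi$, an item $i$, and two of its states. Run two Gibbs samplers conditioned on $\psi$, one for each of these states. At each step, both resample the same uniformly random item outside $\dom\psi\cup\{i\}$, using an optimal coupling. Take a stationary law of the coupled chain. By full support, its marginals are the two conditional priors.

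Let $d_v$ be the probability under this law that the samplers disagree at $v$. For a resampled item $v$, stationarity and the triangle inequality give $d_v\le\sum_wD_{vw}d_w$. Also $d_i\le1$, and $d_v=0$ on $\dom\psi$. Thus $d\le\mathbf{1}_{\{i\}}+Dd$. Iterating gives $d_j\le\sum_{r\ge1}(D^r)_{ji}$ for $j\ne i$.

The law $\mu_j(\cdot\mid\psi)$ is a mixture over the states of $i$, so the same bound holds for $\Inf_\psi(i\to j)$. Its sum over $i$ is at most $\sum_{r\ge1}\rho^r$.
\end{proof}

\begin{theorem}\label{thm:priors}
Let $f$ have the form \eqref{eq:observed}, where $g$ has submodularity ratio at least $\gamma$. If $I(\mu)\le\eta$, then
\[
\big(1-e^{-\gamma/(1+\eta)}\big)\favg(\pi^*)\le\favg(\pi_k).
\]
If $\mu$ has full support and $\rho(\mu)\le\rho<1$, then
\[
\big(1-e^{-\gamma(1-\rho)}\big)\favg(\pi^*)\le\favg(\pi_k).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:dob}, the second claim follows from the first. By continuity we may take $\eta>0$.

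Condition on $\psi$ and run the continuation. For $i\notin\dom\psi$, let $W_i=g_{(i,\Phi_i)}(\psi)$, whose mean is $\Delta(i\mid\psi)$. Set
\[
M^i_t=\E[W_i\mid\psi_t]/\Delta(i\mid\psi)
\]
while $i\notin\dom\psi_t$. Hold $M^i$ constant from the step at which $i$ is selected, and after the continuation stops. If $i\in\dom\psi$ or $\Delta(i\mid\psi)=0$, set $M^i\equiv1$. Each selection is determined one step in advance, so every $M^i$ is a martingale.

Fix $\psi_{t-1}$, let $j=j_t$, and consider an item $i\ne j$ whose martingale is positive and not being held constant. Bayes' rule gives
\[
\frac{M^i_t}{M^i_{t-1}}=\frac{\nu(\Phi_j)}{\mu_j(\Phi_j\mid\psi_{t-1})}.
\]
Here $\nu$ is the mixture of the laws $\mu_j(\cdot\mid\psi_{t-1}\cup\{(i,a)\})$ with weights proportional to $g_{(i,a)}(\psi)\,\mu_i(a\mid\psi_{t-1})$. The expected $c_1$-cost of this step is $\dtv(\nu,\mu_j(\cdot\mid\psi_{t-1}))$. By convexity, it is at most $\Inf_{\psi_{t-1}}(i\to j)$. The costs therefore sum over $i$ to at most $\eta$.

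The submodularity ratio and Lemmas~\ref{lem:select} and~\ref{lem:abs} now give
\begin{align*}
\gamma\gain(\psi)&\le\E\sum_tW_{j_t}=\E\sum_t\Delta(j_t\mid\psi)\,M^{j_t}_{t-1}\\
&\le k(1+\eta)\max_i\Delta(i\mid\psi).
\end{align*}
Apply Lemma~\ref{lem:greedy} with $L=(1+\eta)/\gamma$.
\end{proof}

The theorem needs no lower bound on the probabilities of states, and no bound on their number or on how many items interact. Both of its ratios are exact.

\begin{theorem}\label{thm:tight}
For all $\gamma\in(0,1]$, $\eta>0$ and $\rho\in(0,1)$, neither constant in Theorem~\ref{thm:priors} can be increased. This holds even with two states and with $g$ of total primal curvature at most $1/\gamma$.
\end{theorem}
\begin{proof}
Take $k$ clusters with the prior of Example~\ref{ex:cluster}. Add $k$ \textit{decoys}, each active independently with probability $p'=p(1+1/k)$. By \eqref{eq:polya},
\[
I(\mu)\le\eta_0:=\frac{m-1}{\theta+1},\qquad\rho(\mu)=\frac{m-1}{\theta+m-1}.
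\]
For the first constant, choose $m$ and $\theta$ with $\eta_0=\eta$. For the second, take $\theta=(m-1)(1-\rho)/\rho$. Then $\rho(\mu)=\rho$, and $1+\eta_0\to1/(1-\rho)$ as $m\to\infty$. So it suffices to show, for each $0<L<1+\eta_0$, that the greedy ratio can approach $1-e^{-\gamma/L}$.

Choose $p<1/2$ with $L<(1+\eta_0)/(1+pm)$, and put $N=Lpk$. For a set with $s$ active decoys and $z$ active cluster items, let
\[
g=1-(1-\gamma/N)^s\,a(z),
\]
where $a(0)=1$ and $a(z)=(1-\gamma/N)(1-(z-1)/N)_+$ for $z\ge1$. The first decrement of $a$ is $\gamma/N$. The later ones are non-increasing and at most $1/N$. So $g$ is monotone, with total primal curvature at most $1/\gamma$.

As long as only decoys have been selected, a decoy has $p'/p>1$ times the marginal gain of a cluster item. The greedy policy therefore selects the $k$ decoys. Its value is $1-(1-\gamma p'/N)^k$, which tends to $1-e^{-\gamma/L}$ as $k\to\infty$.

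Consider instead visiting the clusters in turn. Select one item from each, and select the rest of the cluster if that item is active. In expectation, a cluster uses at most $1+pm$ selections and yields at least $p(1+\eta_0)$ active items. By the law of large numbers, $k$ selections yield $z\ge N+1$ with probability tending to $1$. Then $g=1$, so $\favg(\pi^*)\to1$.
\end{proof}

Two further examples mark the limits of Theorem~\ref{thm:priors}.

\textit{The direction of influence matters.} It is not enough to bound the influence that each item exerts. Let $k=2m$, and take $m$ independent groups, each with one marked and $m$ unmarked items. Exactly one item per group is active, each unmarked one with probability $p$. Add $k$ independent decoys, active with probability $2p$. Then $\sum_j\Inf_\psi(i\to j)\le1$ for all $i$ and $\psi$. Let $f$ count active items other than the marked ones. The greedy policy selects the decoys and obtains $4mp$. Selecting all marked items, and then one group whose marked item is inactive, obtains $1-(1-mp)^m$. As $p\to0$, the quotient tends to $4/m$.

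\textit{Uniformity matters.} In Example~\ref{ex:cluster} with $k-1$ clusters, use the partition matroid that allows all marked items but only one unmarked item. The greedy policy selects an unmarked item first and obtains $p$. Selecting it last obtains at least $(1-(1-p)^{k-1})/(\theta+1)$. As $p\to0$, the quotient of these two quantities tends to $(\theta+1)/(k-1)$.

\subsection{Optimality of the Ratio}\label{sec:optimal}
The greedy policy ignores the value of information, so one might expect lookahead to improve on Theorem~\ref{thm:main}. We show that in the worst case it does not.

An algorithm is given $X$, $O$ and $k$. It may be randomized and has unlimited computation. At any point between its selections, it may query
\begin{itemize}
\item $f(S,\phi)$, for any $S\subseteq X$ and $\phi\in O^X$;
\item $\Delta(i\mid\psi)$, for any $i$ and $\psi$, with answer $0$ if $\psi$ has probability zero;
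\item the joint law of the states of any set of at most $Ck$ items.
\end{itemize}
Only the last kind of query is limited in size. It suffices to simulate any policy of length $Ck$.

\begin{theorem}\label{thm:hard}
Fix a cost function $c$ and $\eta,\epsilon>0$. Let $C$ be a sufficiently large integer, let $k$ be sufficiently large, and let $n=C^2k$. For every algorithm that makes at most $2^{k/2}$ queries, there is an instance with $\nabla_f\le1$ and $c$-volatility at most $\eta$ on which its expected value is at most
\[
\big(1-e^{-1/\Lambda_c(\eta)}+\epsilon\big)\favg(\pi^*).
\]
Here $1/\infty=0$. Each $f(\cdot,\phi)$ is monotone submodular and depends only on the states of the selected items.
\end{theorem}

The objective hides a set of items, as in the lower bounds of Nemhauser \& Wolsey \cite{nw} and Harshaw et al.\ \cite{hfwk}. Hiding information behind many observations also underlies the lower bound of \cite{jiang}. The difficulty here is that the hidden information must be released at rate at most $\eta$, in whatever order the items are selected. We arrange this with Shamir's secret sharing \cite{shamir}, using a different threshold for each piece of information.

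\begin{proof}
Choose $0<L<\Lambda_c(\eta)$ with $e^{-1/L}\ge e^{-1/\Lambda_c(\eta)}-\epsilon/3$. Take a gamble $(M,A)$ of length $T\ge1$ with $G>Lw$, where
\[
G=\E[M_T\mathbf{1}_A],\qquad w=\max\{\Pr[A],\cost(M)/\eta\}.
\]
Fix $p>0$ with $pM_T\le1$ always. Choose a large integer $B$, and then a small $\beta\in(0,\epsilon/3)$, so that
\begin{equation}\label{eq:params}
(1-2\beta)\frac{pBG}{T+Bw}>Lp+\beta.
\end{equation}
Put $\tau=\lceil\beta k\rceil$, $K=\lceil k/\beta\rceil$, $N=Lpk$ and $J=\lfloor(1-2\beta)k/(T+Bw)\rfloor$.

An instance is indexed by a list $H$ of $JB+k$ distinct \textit{hidden} items. Note that $|H|\le(1+1/w)k$. The list consists of $J$ \textit{batches} of $B$ items, followed by $k$ \textit{spares}. The other items are decoys.

\smallskip\noindent\textit{The prior.}
Each item $i$ receives an independent run $M^i$ of the gamble. Given its run, it is active with probability $pM^i_T$.

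The runs of the batches are disclosed by a sequence of \textit{announcements} $\omega_1,\omega_2,\dots$. To produce the next one, take the first batch that is not fully disclosed, and suppose that its runs are known up to time $t-1$. Let $\kappa$ be the sum over this batch of the expected values of $c(M^i_t/M^i_{t-1})$, given the announcements so far. Toss a fresh coin with success probability $\min\{1,\eta/\kappa\}$. On success, the announcement discloses step $t$ of all $B$ runs. Otherwise it is blank. Once every batch is disclosed, all announcements are blank.

Encode announcements as elements of a finite field with more than $|H|$ elements. Assign distinct non-zero field elements $x_i$ to the positions of $H$. For $r=1,\dots,k$, independently choose a uniform polynomial $P_r$ of degree less than $\tau+r$ with $P_r(0)=\omega_r$. The state of a hidden item $i$ consists of its activity bit and its \textit{shares} $P_1(x_i),\dots,P_k(x_i)$. The state of a decoy consists of its activity bit and $k$ independent uniform field elements.

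Fewer than $\tau+r$ shares of $P_r$ are uniform and independent of the runs, the bits, the announcements and the other polynomials. Any $\tau+r$ or more determine $\omega_r$, and given $\omega_r$ they are independent of all of these. This has two consequences.
\begin{enumerate}
\item[(a)] On a set with at most $\tau$ hidden items, the states are independent and all have the law of a decoy.
\item[(b)] Observing a set with $h$ hidden items reveals exactly its activity bits and the first $\min\{k,(h-\tau)_+\}$ announcements. The rest of what is seen is independent noise.
\end{enumerate}
The success probability of each coin depends only on earlier announcements. Hence, given a prefix of the announcements, the pairs (run, activity bit) remain independent across items. Each pair has its original law conditioned on the disclosed part of its run. With (b), this gives a third consequence.
\begin{enumerate}
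\item[(c)] Given $\psi$, the run of an unselected item $i$ has its original law conditioned on the $t$ steps disclosed so far. The item is active with probability $pM^i_t$.
\end{enumerate}

\smallskip\noindent\textit{The objective.}
If $S$ contains $s$ active decoys and $z$ active hidden items, let
\begin{align*}
f(S,\phi)&=1-(1-|S|/K)_+\,(1-1/N)^s\,a(z),\\
a(z)&=(1-1/N)^{\min\{z,\tau\}}\,\big(1-(z-\tau)_+/N\big)_+.
\end{align*}
Each of the three factors in $1-f$ is a non-negative, non-increasing, convex function of a count. As a function of $S$, each is thus non-negative and non-increasing, with non-increasing decrements. These properties pass to products. So $f(\cdot,\phi)$ is monotone submodular, and $\nabla_f\le1$ by Lemma~\ref{lem:pointwise}.

\smallskip\noindent\textit{The volatility.}
Fix $\psi$ and distinct unselected items $i$ and $j$. Let $q$ and $q'$ be the probabilities that $i$ is active before and after $j$ is observed. Then $\Delta(i\mid\psi)=v_0+v_1q$, where $v_0\ge0$ and $v_0+v_1\ge v_0$ are its gains when inactive and active. By submodularity, its marginal gain after the observation is at most $v_0+v_1q'$.

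Therefore $Z=(v_0+v_1q')/(v_0+v_1q)$ is admissible in Definition~\ref{def:vol}. It is a convex combination of $1$ and $q'/q$, so $\E\,c(Z)\le\E\,c(q'/q)$.

By (b), observing $j$ reveals at most one new announcement. By (c), $q'/q=1$ unless that announcement discloses a step of $M^i$, in which case $q'/q$ is the factor of that step. Summing over the unselected $i$ gives a cost of at most $\min\{1,\eta/\kappa\}\,\kappa\le\eta$.

\smallskip\noindent\textit{The optimum.}
Call an item of a batch \textit{good} if its run lies in $A$. For batch $b$, let $R_b$ be the number of announcements it takes, $Y_b$ its number of good items, and $U_b$ its number of active good items. These triples are independent and identically distributed. Given $\kappa$, a step takes at most $1+\kappa/\eta$ announcements in expectation. Hence
\[
\E R_b\le T+Bw,\qquad\E Y_b\le Bw,\qquad\E U_b=pBG.
\]

Consider the policy that first selects $\tau$ spares. From then on it selects a good item of a fully disclosed batch if one is available, and a spare otherwise. Each of these later selections reveals one announcement. Ignore for the moment the limits of $k$ on the budget, the spares and the announcements. The number of later selections needed to collect all good items is then at most
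\[
\max_{b\le J}\ (R_1+\dots+R_b+Y_b+\dots+Y_J).
\]
To see this, let $b$ be the batch being disclosed when the last spare is selected. After that, only good items of batches $b,\dots,J$ are selected.

By the strong law of large numbers, this maximum is at most $J(T+Bw)+o(J)\le(1-2\beta)k+o(k)$. So, with probability tending to $1$, the policy collects all good items within $k$ selections in total, and none of the limits is exceeded. By \eqref{eq:params}, also $\sum_bU_b\ge N+\tau$ with probability tending to $1$. When both events occur, $f=1$. Thus $\favg(\pi^*)=1-o(1)$ for every $H$.

\smallskip\noindent\textit{The algorithm.}
Let the \textit{reference instance} be the one in which every item is a decoy. Its activity bits are independent with mean $p$, so any algorithm obtains at most
\[
1-(1-k/K)(1-p/N)^k\le1-e^{-1/L}+\beta+o(1).
\]

A query $f(S,\phi)$ with $|S|\ge K$ has answer $1$ in every instance. A query $\Delta(i\mid\psi)$ with $|\dom\psi|\ge K$ has answer $0$ in every instance. For large $C$, each remaining query involves at most $Ck$ items. Call a transcript of the algorithm \textit{safe} for $H$ if each remaining query, and also the selected set, involves at most $\tau$ hidden items. By (a) and the definition of $f$, a safe transcript has the same probability and the same final value in instance $H$ as in the reference instance.

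Choose $H$ uniformly at random. A fixed set of at most $Ck=n/C$ items contains more than $\tau$ hidden items with probability at most $2^{|H|}C^{-\tau}$. This is at most $2^{-k}$ once $C^\beta\ge2^{2+1/w}$. The reference transcript is independent of $H$, so it is unsafe with probability at most $(2^{k/2}+1)2^{-k}$. Safe transcripts have equal probabilities in the two instances, so the same bound holds for the transcript in instance $H$.

Since $f\le1$, the value of the algorithm averaged over $H$ is at most $1-e^{-1/L}+\beta+o(1)$. Some $H$ does no better than the average. The theorem follows from the choice of $L$ and $\beta$.
\end{proof}

In this query model, $1-e^{-1/\Lambda_c(\eta)}$ is therefore the exact approximation threshold for every cost function, and the greedy policy attains it without knowing $c$ or $\eta$. By Corollary~\ref{cor:exponent}, a bound on the volatility with cost $|z-1|^q$, $q\ge1$, permits a constant ratio exactly when $q\le2$.

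\section{Conclusion \& Future Work}\label{sec:conclusion}
We have shown that, for adaptive monotone objectives with expected primal curvature at most $1$, the worst-case total curvature can be replaced by a constant that depends only on the effect of a single observation. The resulting ratio holds for every cardinality budget and reduces to $1-1/e$ under adaptive submodularity. The same argument gives the exact ratio of the greedy policy under Dobrushin's condition.

Several questions remain. The priors in Theorem~\ref{thm:hard} have small volatility but large total influence. Under Dobrushin's condition we have therefore shown only that the analysis of the greedy policy is tight, and another efficient policy may do better. We also do not know whether Theorem~\ref{thm:hard} survives unrestricted queries about the prior. Finally, on general matroids the greedy policy has no constant ratio even under weak dependence, so any guarantee there will need a different policy or a stronger assumption.

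\end{document}
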